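# On Decoder Ties and Bit Errors for the Binary Symmetric Channel: The Logarithmic Cost of a Non-Uniform Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang, Chen and Alajaji bounded the effect of maximum a posteriori (MAP) decoder ties on the block error probability over the binary symmetric channel (BSC) with an arbitrary prior. We determine how far their comparison extends to the expected number of wrong code bits, for a fixed crossover probability $0<p<1/2$. Under a uniform prior, the least and the most favorable resolutions of ties differ by at most a constant factor. Over all priors and all codes of length $n$ and minimum distance at least $\Delta=o(n)$, the largest factor is asymptotic to $\ln(n/\Delta)/\big(p\ln\frac1{1-p}\big)$. For random tie breaking it is asymptotically $p$ times this, whereas breaking ties by largest prior always keeps it bounded. We also show that, even with favorable ties, the worst-case loss against optimal bitwise decoding has order exactly $\sqrt{n\ln n}$.

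## I. Introduction

Let a binary code of blocklength $n$ be sent over the memoryless BSC with crossover probability $0<p<1/2$, and put $q\triangleq(1-p)/p$. Let $a_n$ be the block error probability of MAP decoding. Let $b_n$ be the probability that the transmitted word does not maximize the posterior, and $\delta_n$ the probability that it is one of several maximizers. Chang, Chen and Alajaji proved the following.

**Theorem 1 ([1]).** *For every code and every prior on it,*
$$b_n\le a_n\le b_n+\delta_n\le(1+2qn)\,b_n. \tag{1}$$

For a uniform prior, Chang, Chen, Alajaji and Han [2] had obtained the factor $1+qn$. They flip one output bit to turn a tie into a tie-free error. It was observed in [1] that a non-uniform prior creates ties for which no suitable bit exists. Those ties are charged in [1] to another tied codeword, at the cost of a factor $2$.

This transfer uses the fact that all block errors cost the same. In joint source-channel coding, where non-uniform priors arise, one often counts wrong symbols instead (e.g., [5]). The tie breaker, which has no influence on $a_n$, then matters. We ask what remains of (1) in this setting, and whether a non-uniform prior still costs only a constant factor.

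It does not. We construct codes for which the non-flippable ties of [1] multiply the expected number of bit errors by order $\ln n$, and we prove an upper bound with the same leading constant. Under a uniform prior the factor is at most $1+2q$. Remark 1 of [1] asks what is gained when codewords are far apart, and we determine the dependence of the bit-error factor on the minimum distance. Finally, the bit-error version of the first inequality in (1) fails by a worst-case factor of order $\sqrt{n\ln n}$. All these results concern bit errors; we make no claim about the best factor for block errors.

Ties have also been studied in random-coding bounds on block error [3], [4]. It is classical that blockwise and bitwise MAP decisions differ [6]; see [7] for a small example. A decoder that samples from the posterior makes at most twice the optimal number of bit errors on average [8, Lemma 3]. We know of no earlier general bounds on the ratios considered here, except those obtained from (1) by charging between $1$ and $n$ bits to each block error. These are $O(n^2)$ for the effect of ties and $n$ for the loss against bitwise decoding.

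Our proofs use bit flipping, which is due to [2], one coordinate at a time. For the non-flippable ties, we replace the transfer argument by an exponential moment bound. Our main construction enlarges the mechanism of [1, Example 1], using disjoint blocks as in the tribes function [9]. Appendix A perturbs the noise level, a standard device in the study of thresholds (cf. [10]).

Section II states the results and outlines the argument. Section III proves the results on ties, and Section IV concludes. Appendices A and B treat the comparison with bitwise decoding.

Throughout, $p$ is fixed, and implied constants and the constants $C,C'$ depend only on $p$. We write $[n]=\{1,\dots,n\}$, $d(\cdot,\cdot)$ for Hamming distance, $|x|$ for weight, and $x\subseteq y$ for inclusion of supports. The notation $u_n\sim v_n$ means $u_n/v_n\to1$.

## II. Main Results

Let $\mathcal C\subseteq\{0,1\}^n$ have at least two words, and let $\pi$ be a prior with support $\mathcal C$. The channel input $X$ and output $Y$ have joint law
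$$P(x,y)=\pi(x)(1-p)^nq^{-d(x,y)}.$$
Put $m(y)\triangleq\max_xP(x,y)$, and let $\mathcal M(y)$ be the set of maximizers. Define
$$B_n\triangleq E\min_{c\in\mathcal M(Y)}d(X,c),\qquad A_n\triangleq\min_fE\,d(X,f(Y)),\qquad U_n\triangleq E\max_{c\in\mathcal M(Y)}d(X,c),$$
where $f$ ranges over all maps from $\{0,1\}^n$ to itself. If $d(x,c)$ is replaced by $\mathbf 1\{x\ne c\}$, these become exactly the terms $b_n$, $a_n$ and $b_n+\delta_n$ of (1).

Clearly $A_n\ge a_n$ and $B_n\ge b_n$. Also $b_n>0$, since $c\notin\mathcal M(c')$ whenever $c\neq c'$ are codewords with $\pi(c)\le\pi(c')$.

Attaining $B_n$ requires a genie who knows $X$. We also consider three tie breakers that a receiver can implement. Each picks uniformly at random from a subset of $\mathcal M(y)$, and its expected number of bit errors is denoted by:

- $D_n^{\rm pr}$, if the subset consists of the members of largest prior;
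- $D_n^{\rm ml}$, if it consists of the members of largest likelihood, that is, those nearest to $y$;
- $D_n^{\rm rd}$, if it is all of $\mathcal M(y)$.

All three quantities lie between $B_n$ and $U_n$.

**Theorem 2.** *For every code and every prior,*
$$A_n\le B_n/p\qquad\text{and}\qquad D_n^{\rm pr}\le(1+2q)B_n.$$
*If the prior is uniform, then $U_n\le(1+2q)B_n$. The first and last bounds are attained by $\{00,11\}$ with the uniform prior.*

Our main result shows that uniformity cannot be dropped. Put $\lambda\triangleq\ln\frac1{1-p}$.

**Theorem 3.** *Let the suprema below run over all codes of length $n$ with minimum distance at least $\Delta$, and over all priors on them.*

*i) For all integers $1\le\Delta\le n$, we have $\sup U_n/B_n\le C\ln(en/\Delta)$.*

*ii) If $\Delta=\Delta_n$ is a positive integer with $\Delta=o(n)$, then*
$$\sup\frac{U_n}{B_n}\sim\sup\frac{D_n^{\rm ml}}{B_n}\sim\frac{\ln(n/\Delta)}{p\lambda}, \tag{2}$$
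$$\sup\frac{D_n^{\rm rd}}{B_n}\sim\sup\frac{D_n^{\rm rd}}{D_n^{\rm pr}}\sim\frac{\ln(n/\Delta)}{\lambda}. \tag{3}$$

**Remark 1.** The choice $\Delta=1$ covers all codes. The worst-case effect of ties stays bounded exactly when $\Delta/n$ stays bounded away from zero. The second ratio in (3) involves no genie. Thus two MAP decoders with identical block error probability can differ in bit error rate by an unbounded factor.

The next theorem addresses the first inequality in (1).

**Theorem 4.** *For all sufficiently large $n$, every code and prior satisfy*
$$B_n\le U_n\le C\sqrt{n\ln n}\,A_n,$$
*and some code with the uniform prior satisfies $B_n\ge C'\sqrt{n\ln n}\,A_n$, where $C'>0$.*

*List of Main Symbols:* The auxiliary notation is collected below.

| Symbol | Description | Defined in |
|---|---|---|
| $\beta(c,z;y)$ | Number of coordinates where $y$ agrees with $z$ but not with $c$ | (4) |
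| $G$ | Distance from $X$ to $\mathcal M(Y)$, so that $EG=B_n$ | Definition 1 |
| $V$ | Number of correctly received flippable bits | Definition 1 |
| $g(y)$ | The word $y$ with all flippable bits flipped | Definition 1 |
| $L(c)$ | Depth of the codeword $c$ | Definition 2 |
| $\nu$ | The ratio $n/\Delta$ | Proposition 3 |

*Overview of the Proof:* Bit flipping controls the distance between two tied words, unless one of them has a prior exponentially smaller in that distance. We call such a word deep. When a deep word is sent, it almost always suffers a tie-free error, so deep words are paid for by $b_n$.

Even so, a word of depth $\ell$ can appear in $\mathcal M(Y)$ most of the time if the posterior is spread over about $e^{\lambda\ell}$ other words. A single bit error can spread it over about $n$ words. This balance gives $\ell\approx(\ln n)/\lambda$, both in the upper bound and in the construction.

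## III. Proofs of Theorems 2 and 3

For words $c,z,y$, put
$$\beta(c,z;y)\triangleq|\{k:c_k\ne y_k=z_k\}|. \tag{4}$$
Counting the coordinates where $c$ and $z$ differ gives
$$d(z,y)-d(c,y)=d(c,z)-2\beta(c,z;y). \tag{5}$$
Hence, for codewords $c$ and $z$,
$$\frac{\pi(z)}{\pi(c)}=q^{\,d(c,z)-2\beta(c,z;y)}\,\frac{P(z,y)}{P(c,y)}. \tag{6}$$
Note also that changing one bit of $z$ changes $\beta(c,z;y)$ by at most one.

### A. Flippable Coordinates and the Proof of Theorem 2

**Definition 1.** A coordinate $k$ is *flippable* at $y$ if $c_k\ne y_k$ for some $c\in\mathcal M(y)$. Let $\mathcal F(y)$ be the set of these coordinates, and let $g(y)$ be $y$ with all of them flipped. Put
$$V\triangleq|\{k\in\mathcal F(Y):X_k=Y_k\}|,\qquad G\triangleq\min_{c\in\mathcal M(Y)}d(X,c).$$

**Proposition 1.** *We have $EV\le qB_n$ and $E\,d(X,g(Y))\le B_n/p$.*

*Proof.* Let $V'\triangleq|\{k\notin\mathcal F(Y):X_k\ne Y_k\}|$. Every member of $\mathcal M(Y)$ differs from $X$ at these coordinates, so $V'\le G$.

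Let $k\in\mathcal F(y)$, and let $y^k$ be $y$ with bit $k$ flipped. The flip multiplies $P(c,y)$ by $q$ if $c_k\ne y_k$, and by $1/q$ otherwise. Therefore $\mathcal M(y^k)=\{c\in\mathcal M(y):c_k\ne y_k\}$, and so $k\notin\mathcal F(y^k)$.

Thus $(x,y,k)\mapsto(x,y^k,k)$ injects the triples counted by $V$ into those counted by $V'$. On these triples $P(x,y)=qP(x,y^k)$. Hence $EV\le qEV'\le qB_n$. The second claim follows from $d(X,g(Y))=V+V'$ and $1+q=1/p$. ∎

*Proof of Theorem 2.* The decoder $g$ gives $A_n\le B_n/p$.

Let $c'\in\mathcal M(Y)$ be nearest to $X$, and let $c\in\mathcal M(Y)$ satisfy $\pi(c)\ge\pi(c')$. Since the two words are tied, $d(c,Y)\ge d(c',Y)$. Moreover $\beta(c,X;Y)\le V$. Applying (5) with $z=X$ to both words gives
$$d(X,c)-d(X,c')\le2\beta(c,X;Y)-2\beta(c',X;Y)\le2V.$$
So $d(X,c)\le G+2V$, which proves the bound on $D_n^{\rm pr}$. Under a uniform prior the inequality holds for every $c\in\mathcal M(Y)$, which proves the bound on $U_n$.

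For $\{00,11\}$, we have $B_2=2p^2$, $A_2=2p$ and $U_2=2p^2+4p(1-p)$. ∎

### B. Depth and the Upper Bounds in Theorem 3

Fix $0<\eta<p$ and put
$$\kappa\triangleq\eta\ln\frac\eta p+(1-\eta)\ln\frac{1-\eta}{1-p}>0.$$
Note that $\kappa\to\lambda$ as $\eta\to0$.

**Definition 2.** The *depth* $L(c)$ of a codeword $c$ is the largest value of $d(c,z)$ over the codewords $z$ satisfying $\pi(z)\ge q^{(1-2\eta)d(c,z)}\pi(c)$. The choice $z=c$ is allowed.

**Proposition 2.** *For every code and every prior,*
$$\sum_ym(y)\sum_{c\in\mathcal M(y)}\big(e^{\kappa L(c)}-1\big)\le b_n. \tag{7}$$

We illustrate the definition before giving the proof.

**Example 1.** Let $\mathcal C=\{0^\ell,1^\ell\}$ with $\pi(0^\ell)=q^\ell\pi(1^\ell)$. The only tie is at $y=1^\ell$. If $0^\ell$ is sent and this tie occurs, then $G=V=0$, although the other tied word is at distance $\ell$. This is a non-flippable tie in the sense of [1], and Section III-A gives no control over it. Here $L(1^\ell)=\ell$. When $1^\ell$ is sent, it belongs to $\mathcal M(Y)$ with probability only $e^{-\lambda\ell}$. □

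*Proof of Proposition 2.* Let $z$ attain the depth $L=L(c)$, and suppose $c$ is sent. If the channel corrupts $j$ of the $L$ coordinates where $c$ and $z$ differ, then
$$\frac{P(z,Y)}{P(c,Y)}\ge q^{(1-2\eta)L-(L-2j)}=q^{2(j-\eta L)}.$$
So $c\in\mathcal M(Y)$ requires $j\le\eta L$. By the Chernoff bound,
$$\zeta_c\triangleq\Pr\{c\in\mathcal M(Y)\mid X=c\}\le e^{-\kappa L}.$$
Thus $\zeta_c(e^{\kappa L}-1)\le1-\zeta_c$. Multiplying by $\pi(c)$ and summing over $c$ gives (7). ∎

We will combine (7) with the inequality
$$u\le v+e^{-v}(e^u-1),\qquad u,v\ge0, \tag{8}$$
which follows from $e^{u-v}\ge1+u-v$ and $e^{-v}\le1$.

**Proposition 3.** *Suppose the minimum distance is at least $\Delta$. Put $\nu\triangleq n/\Delta$ and $C_\eta\triangleq1+\frac1{p\eta}+\frac{3+4q}{\kappa}$. Then*
$$U_n\le\Big(\frac{\ln\nu}{p\kappa}+C_\eta\Big)B_n,\qquad D_n^{\rm rd}\le\Big(\frac{\ln\nu}{\kappa}+C_\eta\Big)B_n.$$

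*Proof.* Let $T\triangleq\mathbf 1\{|\mathcal M(Y)|\ge2\}$. When $T=1$, no posterior probability exceeds $1/2$, so $ET\le2a_n$. Each block error of a MAP decoder costs at least $\Delta$ bits. Theorem 2 therefore gives
$$\Delta\,ET\le2D_n^{\rm pr}\le(2+4q)B_n. \tag{9}$$

Let $c\in\mathcal M(Y)$, let $c'\in\mathcal M(Y)$ be nearest to $X$, and put $\ell=d(c,c')$. Then
$$\beta(c,c';Y)\le\beta(c,X;Y)+G\le V+G.$$
If $\beta(c,c';Y)>\eta\ell$, this gives $\ell<(V+G)/\eta$. Otherwise (6) shows that $\ell\le L(c)$. Also $\ell=0$ when $T=0$. In all cases,
$$d(X,c)\le G+\frac{V+G}\eta+T\,L(c). \tag{10}$$
By Proposition 1, the first two terms have total mean at most $(1+\frac1{p\eta})B_n$.

For any $R\ge0$, inequality (8) with $u=\kappa L(c)$ and $v=R\ln\nu+\Delta$ gives
$$\kappa\,T\,L(c)\le R\ln\nu+\Delta T+e^{-\Delta}\nu^{-R}\big(e^{\kappa L(c)}-1\big). \tag{11}$$
Moreover, for every word $z$,
$$\sum_{x\in\{0,1\}^n}\nu^{-d(x,z)}=(1+1/\nu)^n\le e^\Delta. \tag{12}$$

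To bound $U_n$, apply (11) to a deepest member $c(Y)$ of $\mathcal M(Y)$, with $R=d(X,g(Y))$. Then $ER\le B_n/p$. Since $P(x,y)\le m(y)$, the last term of (11) has mean at most
$$\sum_ym(y)\big(e^{\kappa L(c(y))}-1\big)\,e^{-\Delta}\sum_x\nu^{-d(x,g(y))}\le b_n\le B_n,$$
by (12) and (7). Together with (9) and (10), this proves the first bound.

To bound $D_n^{\rm rd}$, let $c$ be uniform on $\mathcal M(Y)$ and take $R=G$, so that $ER=B_n$. By (12),
$$\sum_x\nu^{-\min_{z\in\mathcal M(y)}d(x,z)}\le|\mathcal M(y)|\,e^\Delta.$$
The factor $|\mathcal M(y)|$ cancels against the probability $1/|\mathcal M(y)|$ of choosing each $c$. So by (7), the last term of (11) again has mean at most $b_n$, and the second bound follows. ∎

Taking $\eta=p/2$ proves part i) of Theorem 3. Letting $\nu\to\infty$ and then $\eta\to0$ proves all upper bounds in (2) and (3), because $D_n^{\rm ml}\le U_n$ and $D_n^{\rm pr}\ge B_n$.

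### C. An Explicit Code Attaining the Logarithm

**Proposition 4.** *There is a sequence of codes, one for each large $n$, with two sequences of priors such that:*

*i) under the first, $B_n\to p$ and $D_n^{\rm ml}\sim(\ln n)/\lambda$;*

*ii) under the second, $D_n^{\rm pr}\to1$ and $D_n^{\rm rd}\sim(\ln n)/\lambda$.*

*Proof.* Put
$$J=\Big\lceil\frac{2\ln(1/p)}\lambda\Big\rceil,\qquad s=\Big\lfloor\frac{\ln n-(J+2)\ln\ln n}{J\lambda}\Big\rfloor,\qquad N=\lceil p^{-s}\ln n\rceil,\qquad\ell=Js.$$
Then $\ell\sim(\ln n)/\lambda$. Also $p^{-s}\le\sqrt n$, so $JNs=o(n)$. Choose disjoint sets $\mathcal S_{j,i}\subseteq[n]$ of size $s$, for $j\in[J]$ and $i\in[N]$. The code consists of:

- the zero word, with mass $1$;
- the set $\mathcal E$ of weight-one words supported outside all the $\mathcal S_{j,i}$, each with mass $\gamma q^{-1}$;
- the set $\mathcal H$ of the $N^J$ words with support $\mathcal S_{1,i_1}\cup\dots\cup\mathcal S_{J,i_J}$, each with mass $q^{-\ell}$.

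The prior is proportional to these masses, with $\gamma=1$ in i) and $\gamma=1/2$ in ii).

The total mass of $\mathcal E$ is asymptotic to $\gamma n/q$. That of $\mathcal H$ is
$$N^Jq^{-\ell}\le(2\ln n)^J(pq)^{-\ell}=(2\ln n)^Je^{\lambda\ell}\le\frac{2^Jn}{\ln^2n}.$$
Hence $\Pr\{X\notin\mathcal E\}=O(1/\ln^2n)$. The code has diameter at most $2\ell=O(\ln n)$, so this event contributes $o(1)$ to each quantity in the statement. We may therefore condition on $X\in\mathcal E$.

We have $|c|+d(c,y)\ge|y|$, with equality exactly when $c\subseteq y$. Consequently
$$\mathcal M(y)=\begin{cases}\{c\in\{0\}\cup\mathcal E\cup\mathcal H:c\subseteq y\},&\gamma=1;\\ \{c\in\{0\}\cup\mathcal H:c\subseteq y\},&\gamma=1/2.\end{cases}$$
For each $j$, the number of sets $\mathcal S_{j,i}$ inside the support of $Y$ is binomial with mean $Np^s\ge\ln n$. By Chebyshev's inequality, with probability $1-o(1)$ all $J$ of these numbers are at least $\frac12\ln n$. In that case $\mathcal M(Y)$ contains at least $\frac12\ln n$ words of $\mathcal H$, each at distance $\ell+1$ from $X$.

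Let $\gamma=1$. Then $G=1$ if the channel corrupts the single one of $X$, and $G=0$ otherwise. So $B_n\to p$. The members of $\mathcal M(Y)$ nearest to $Y$ are its heaviest members, so $D_n^{\rm ml}\sim\ell$.

Let $\gamma=1/2$. The member of largest prior is always the zero word, so $D_n^{\rm pr}\to1$. A uniformly chosen member lies in $\mathcal H$ with probability $1-o(1)$, so $D_n^{\rm rd}\sim\ell$. ∎

This completes the proof of Theorem 3 for $\Delta=1$.

### D. Enforcing a Minimum Distance

We now take many copies of this code, append a short tag, and impose random parity checks as in the Varshamov bound. The tag gives each tied word many ways to satisfy the checks, so the ties survive.

Let $\nu=n/\Delta\to\infty$, and put
$$t=\Delta\lceil\ln\nu\rceil,\qquad n_0=\lfloor n/(2t)\rfloor,\qquad w=5\Delta.$$
Then $\ln n_0\sim\ln\nu$. Let $\pi_0$ be either prior of Proposition 4 at length $n_0$. Write words as $x=(x',x'')$, where $x'$ has length $tn_0$ and the tag $x''$ has length $n-tn_0\ge n/2$. Under the prior $\tilde\pi$, let $x'$ consist of $t$ independent samples from $\pi_0$, and let $x''$ be an independent uniform word of weight $w$. Let $\tilde P$ be the resulting input-output law.

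Let $\rho=\lceil2\Delta\log_2\nu\rceil$ and $\epsilon=2^{-\rho}$. Choose a binary $\rho\times n$ matrix $\mathbf H$ and a vector $\mathbf s\in\{0,1\}^\rho$ uniformly and independently, and set $\mathcal L=\{x:\mathbf Hx=\mathbf s\}$ over $\mathbb F_2$. The events $\{x\in\mathcal L\}$ have probability $\epsilon$. They are three-wise independent, because any three distinct vectors $(x,1)$ are linearly independent.

Call $\mathbf H$ *good* if its kernel has no nonzero word of weight at most $\Delta$. For large $\nu$, a union bound gives
$$\Pr\{\mathbf H\text{ is not good}\}\le\epsilon(e\nu)^\Delta\le e/\nu. \tag{13}$$

Let $Q$ stand for any of $B,D^{\rm pr},D^{\rm ml},D^{\rm rd}$. Write $Q_0$ for its value under $\pi_0$, and $Q_{\mathcal L}$ for its value under $\tilde\pi(\cdot\mid\mathcal L)$. Put $Z_{\mathcal L}=\tilde\pi(\mathcal L)/\epsilon$, and set $Q_{\mathcal L}=0$ if $Z_{\mathcal L}=0$.

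**Proposition 5.** $E\big[\mathbf 1\{\mathbf H\text{ good}\}\,Z_{\mathcal L}Q_{\mathcal L}\big]=tQ_0+O(\Delta)$.

*Proof.* Since $Q_{\mathcal L}\le n$ and $E[Z_{\mathcal L}\mid\mathbf H]=1$, (13) shows that dropping the indicator changes the mean by at most $e\Delta$.

Let $\phi_{\mathcal L}(x,y)$ be the mean number of bit errors of the rule defining $Q$, given input $x$ and output $y$, under the prior $\tilde\pi(\cdot\mid\mathcal L)$. Then
$$E[Z_{\mathcal L}Q_{\mathcal L}]=\sum_{x,y}\tilde P(x,y)\,E[\phi_{\mathcal L}(x,y)\mid x\in\mathcal L]. \tag{14}$$
Define $\phi(x',y')$ likewise for the prior $\pi_0^{\otimes t}$. Under that prior the rule picks uniformly from a subset $\mathcal R$ of the MAP set; for $Q=B$, take the members nearest to $x'$. In each case $\mathcal R$ is a product over the $t$ copies, so $\phi$ has mean $tQ_0$ under $\tilde P$.

By Hoeffding's inequality, $|Y''|<pn/4$ has probability $e^{-\Omega(n)}$. This event contributes $o(1)$ both to (14) and to the mean of $\phi$. So fix $(x,y)$ with $|y''|\ge pn/4$, and condition on $x\in\mathcal L$.

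The MAP tags are the $W=\binom{|y''|}w$ words $u\subseteq y''$ of weight $w$. They all have the same prior and the same likelihood. For large $\nu$,
$$\epsilon W\ge\tfrac12\nu^{-2\Delta}(p\nu/20)^{5\Delta}\ge\nu^2.$$
For $c\in\mathcal R$, let $W_c$ count the MAP tags $u$ with $(c,u)\in\mathcal L$. Under our conditioning, the membership events of words other than $x$ are pairwise independent, each with probability $\epsilon$. Hence $E|W_c-\epsilon W|\le\sqrt{\epsilon W}+1$, and
$$\xi\triangleq\frac1{|\mathcal R|}\sum_{c\in\mathcal R}\Big|\frac{W_c}{\epsilon W}-1\Big|\quad\text{satisfies}\quad E\xi\le\frac2\nu.$$

We claim that
$$|\phi_{\mathcal L}(x,y)-\phi(x',y')|\le2w+n\xi. \tag{15}$$
This is trivial if $\xi\ge1$. Otherwise some $W_c$ is positive, so the new MAP set is the intersection of $\mathcal L$ with the MAP set under $\tilde\pi$. Any two tags differ in at most $2w$ places, which gives (15) for $Q=B$.

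For the other three rules, the decoder selects the first part $c\in\mathcal R$ with probability proportional to $W_c$. The vector $\big(W_c/(\epsilon W|\mathcal R|)\big)_{c}$ is at $\ell_1$-distance $\xi$ from the uniform law, and normalizing moves it by at most $\xi$. So the selection law is within total variation distance $\xi$ of uniform, which gives (15).

The right side of (15) has mean at most $12\Delta$. Substituting into (14) finishes the proof. ∎

By Proposition 4, each relevant $Q_0$ is bounded away from zero, and $\Delta=o(t)$. So the mean in Proposition 5 is asymptotic to $tQ_0$.

A ratio of sums is at most the largest ratio of corresponding terms. Subspaces containing fewer than two codewords contribute zero to both sums. Therefore, for the first prior, some $\mathcal L$ with good $\mathbf H$ satisfies
$$\frac{D^{\rm ml}_{\mathcal L}}{B_{\mathcal L}}\ge(1-o(1))\frac{D_0^{\rm ml}}{B_0}\sim\frac{\ln\nu}{p\lambda}.$$
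For the second prior, some such $\mathcal L$ likewise satisfies $D^{\rm rd}_{\mathcal L}/D^{\rm pr}_{\mathcal L}\ge(1-o(1))(\ln\nu)/\lambda$. Both codes have minimum distance greater than $\Delta$. Since $U_n\ge D_n^{\rm ml}$ and $B_n\le D_n^{\rm pr}$, all lower bounds in (2) and (3) follow. This proves Theorem 3. ∎

## IV. Conclusion

For bit errors on the BSC, uniform and arbitrary priors behave differently. Ties cost at most a factor $1+2q$ in the first case, and a worst-case factor asymptotic to $(\ln n)/(p\lambda)$ in the second. A receiver avoids the logarithmic loss by breaking ties in favor of the largest prior.

Our extremal priors are designed for the given value of $p$. It remains open how large the loss can be for natural source models, such as Markov sources of fixed order. The best constant in the bound on $D_n^{\rm pr}$, and the analogue of Theorem 4 for linear codes, are also left open.

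## Appendix A. The Upper Bound in Theorem 4

Let $n$ be large, and put
$$\tau=\sqrt{n\ln n},\qquad\theta=\frac\tau n=\frac{\ln n}\tau,\qquad\eta=\frac p2,\qquad K=\frac{960}{p\eta\ln q},\qquad\alpha=\frac{\eta\ln q}{8q^2}.$$
Note that $K\ge256$ and $\alpha<1/2$. All $o(\cdot)$ terms below are uniform over codes, priors and outputs.

Let $f$ attain $A_n$, and put $r(y)=E[d(X,f(y))\mid Y=y]$. Let $c(y)\in\mathcal M(y)$ be farthest from $f(y)$, and put $\ell(y)=d(c(y),f(y))$. We omit the argument $y$ when it is clear. Then
$$U_n\le A_n+E\,\ell(Y).$$
Outputs with $\ell\le K\tau r$ contribute at most $K\tau A_n$ to $E\,\ell(Y)$. Call the other outputs *exceptional*. We show that they contribute $O(\sqrt n)A_n$.

Let $y$ be exceptional. Since $r\ge\ell P(c|y)$, every posterior probability is below $1/(K\tau)\le1/8$. In particular $r\ge3/4$, so $\theta\ell\ge\frac34K\ln n$. Also $r=o(\ell)$.

The ball $\mathcal B(y)$ of radius $2r$ about $f(y)$ has posterior mass at least $1/2$ and at most $(n+1)^{2r}$ points. So it contains a codeword $x^*$ with
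$$P(c|y)\ge P(x^*|y)\ge n^{-3r}\ge e^{-3\theta\ell/K}. \tag{16}$$

**Case 1: $\beta(c,f;y)\le\eta\ell/2$.** Here $d(c,x^*)=(1+o(1))\ell$ and $\beta(c,x^*;y)\le\eta\ell/2+2r$. By (6) and (16),
$$\pi(x^*)/\pi(c)\ge q^{(1-\eta-o(1))d(c,x^*)}.$$
Hence $L(c)\ge d(c,x^*)\ge\ell/2$. Apply (8) with $u=\kappa L(c(Y))$ and $v=d(X,f(Y))\ln n$, and then use (7) and (12) with $\Delta=1$. This gives
$$\kappa\,E\,L(c(Y))\le A_n\ln n+e\,b_n.$$
Since $b_n\le A_n$, these outputs contribute $O(\ln n)A_n$.

**Case 2: $\beta(c,f;y)>\eta\ell/2$.** At the cost of a factor $2$, we may count only the pairs $(x,y)$ with $x\in\mathcal B(y)$. Define
$$\sigma(x,y)\triangleq\sum_zP(z|y)\,d(x,z),$$
where the posterior is always computed with crossover probability $p$. The triangle inequality through $f(Y)$ gives $E\sigma(X,Y)\le2A_n$; this is the sampling bound of [8].

By $\ln u\le u-1$, the probability of a noise word of weight $j$ under crossover probability $p'$, divided by its probability under $p$, is at most
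$$\exp\Big(\frac{(p'-p)(j-pn)}{p(1-p)}\Big). \tag{17}$$

*Subcase a): $d(x,y)\le pn+9\tau$.* Form $y'$ by flipping each correctly received bit independently with probability $\theta'=p\theta/20$. Applied to all pairs $(X,Y)$, this yields a BSC with $p'=p+(1-p)\theta'$.

For a codeword $z$, let $h(z)$ count the newly flipped coordinates where $z$ differs from $x$. Passing from $y$ to $y'$ multiplies $P(z,y)/P(x,y)$ by $q^{2h(z)}$. Let $\mathcal N$ be the set of codewords within distance $\alpha\ell$ of $x$. Then $c\notin\mathcal N$, since $d(c,x)\ge\ell-2r$. Each of the following events has probability at least $7/8$.

1. We have $h(c)\ge\theta'\eta\ell/8$. Indeed, $h(c)$ is binomial with $\beta(c,x;y)\ge\eta\ell/4$ trials and its mean tends to infinity, so Chebyshev's inequality applies.
2. We have $\sum_{z\in\mathcal N}P(z|y)q^{2h(z)}\le8\exp(q^2\theta'\alpha\ell)$. This is Markov's inequality, as $Eq^{2h(z)}\le(1+q^2\theta')^{\alpha\ell}$ for $z\in\mathcal N$.
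3. At most $\tau$ bits are flipped, again by Markov's inequality.

Suppose all three occur. Our constants satisfy $q^2\theta'\alpha=\theta'\eta(\ln q)/8=6\theta/K$. By (16),
$$P(c|y)q^{2h(c)}\ge e^{9\theta\ell/K}\ge8e^{6\theta\ell/K}\ge\sum_{z\in\mathcal N}P(z|y)q^{2h(z)}.$$
So $P(\mathcal N|y')\le P(c|y')$. This forces $P(\mathcal N|y')\le1/2$, and hence $\sigma(x,y')\ge\alpha\ell/2$. By (17), the contribution of these pairs to $E\,\ell(Y)$ is at most
$$\frac4\alpha E\big[\sigma(X,Y')\mathbf 1\{d(X,Y')\le pn+10\tau\}\big]\le\frac4\alpha e^{10\theta'\tau/p}\cdot2A_n=\frac8\alpha\sqrt n\,A_n.$$

*Subcase b): $d(x,y)>pn+9\tau$.* Now form $y'$ by correcting each corrupted bit independently with probability $\theta$, so that $p'=p(1-\theta)$.

Each $z\in\mathcal B(y)$ differs from $x$ in at most $4r\le4/(K\theta)$ places. So the ratio $P(z,y)/P(x,y)$ changes with probability at most $4/K$. By Markov's inequality, with probability at least $3/4$ both of the following hold:

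1. The words of $\mathcal B(y)$ whose ratio changes have posterior mass, given $y$, at most $32/K\le1/8$.
2. At most $8\tau$ bits are corrected.

In that event, the words of $\mathcal B(y)\setminus\{x\}$ with unchanged ratio have mass at least $1/4\ge P(x|y)$. Hence $P(x|y')\le1/2$ and $\sigma(x,y')\ge1/2$. Since $\ell\le n$, (17) bounds the contribution of these pairs by
$$4n\,E\big[\sigma(X,Y')\mathbf 1\{d(X,Y')\ge pn+\tau\}\big]\le4n\,e^{-\theta\tau}\cdot2A_n=8A_n.$$

Altogether, $U_n\le(K\tau+O(\sqrt n))A_n$. ∎

## Appendix B. The Code in Theorem 4

The code is the union of small balls around the words of a reliable code and a covering code that is rarely used. Both ingredients come from standard random selection.

Let $v(j)$ be the size of a Hamming ball of radius $j$. With $\tau=\sqrt{n\ln n}$ and $n$ large, put
$$t_0=\lfloor pn-2\tau\rfloor,\qquad t_1=\lceil pn+2\tau\rceil,\qquad r=\big\lceil12\ln(2/p)\sqrt{n/\ln n}\,\big\rceil.$$
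For $j\ge t_0$, we have $v(j+1)/v(j)\le(n+1)/(j+1)\le2/p$. Also $v(r)\ge(n/r)^r\ge n^{r/2}$. Hence
$$v(t_1)/v(t_0)\le(2/p)^{5\tau},\qquad v(r)\ge(2/p)^{6\tau}. \tag{18}$$

A random choice of $\lceil n2^n/v(t_0)\rceil$ words leaves some word uncovered at radius $t_0$ with probability at most $2^ne^{-n}<1$. Fix a set $\mathcal K$ of at most this size with covering radius at most $t_0$.

Let $M=\lfloor2^n/(n^2v(t_1))\rfloor$, and draw $2M$ centers uniformly and independently. Discard a center if either of the following holds.

1. When the input is uniform on its ball of radius $r$, the output lies within distance $t_1$ of another center with probability above $8/n^2$.
2. Another center, or a word of $\mathcal K$, lies within distance $pn/2$ of it.

The probability appearing in 1) has mean at most $2Mv(t_1)2^{-n}\le2/n^2$, so 1) holds with probability at most $1/4$. Condition 2) holds with probability at most $(2M+|\mathcal K|)\,v(pn/2)\,2^{-n}=o(1)$. Thus some draw leaves at least $M$ centers, and we keep $M$ of them.

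Let $\mathcal C$ be the disjoint union of $\mathcal K$ and the balls of radius $r$ about these centers, with the uniform prior. By (18),
$$\Pr\{X\in\mathcal K\}\le\frac{|\mathcal K|}{Mv(r)}\le4n^3(2/p)^{-\tau}\le n^{-2}.$$
By Hoeffding's inequality, with probability at least $1-3n^{-2}$ the input lies in one of the balls and $|d(X,Y)-pn|\le\tau$. Consider this event, and note that $r=o(\tau)$.

The center of the ball containing $X$ is then within distance $t_1$ of $Y$. Decoding to the nearest center therefore returns it with overall probability at least $1-11n^{-2}$. So $A_n\le r+11/n$.

On the same event, every word of that ball is at distance at least $pn-\tau-2r>t_0$ from $Y$, while some word of $\mathcal K$ is within distance $t_0$. So all of $\mathcal M(Y)$ lies outside the ball, and thus at distance at least $pn/2-2r$ from $X$. Hence $B_n\ge(p/2-o(1))n$, and $B_n/A_n\ge C'\sqrt{n\ln n}$. ∎
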